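# Decision-Focused Learning in Polynomial Time: Why Surrogates Need Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

The Perturbation Gradient (PG) losses of Gupta and Huang converge to the decision loss as their step $h$ shrinks. Their global minimizers are therefore asymptotically best-in-class under misspecification. It was left open whether such a policy can be found efficiently, and how this depends on $h$. We answer both questions in the setting of their leading example: the mean cost is arbitrary, some linear model nevertheless makes optimal decisions, and the noise is independent of the context.

Given the noise distribution, we show that one pass of stochastic gradient descent on a noise-corrected surrogate learns the optimal policy for every polyhedral feasible region. At fixed accuracy and solution stability, the running time is polynomial in the dimension and the inverse margin. For binary decisions the regret is $O(1/\log^2 n)$, which is optimal among statistical query methods. Methods that query PG losses with step $h\le 1/\log n$ have optimal regret of order $\min\{1,\log(1/h)/\log n\}^2$. In particular, the statistically recommended step $h=n^{-1/2}$ leaves constant regret, even without noise.

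## 1 Introduction

In contextual linear optimization, we observe a context $X\in\mathbb R^p$, choose $z$ from a known region $\mathcal Z\subseteq\mathbb R^d$, and pay $Y^\top z$. The optimal decision is $\hat\pi(f^*(X))$, where
$$
\hat\pi(t)\in\arg\min_{z\in\mathcal Z}t^\top z,\qquad f^*(X)\equiv\mathbb E[Y\mid X].
$$
From $n$ i.i.d. samples we fit a matrix $W$ and use the plug-in policy $\hat\pi(WX)$. Writing $V(t)\equiv\min_{z\in\mathcal Z}t^\top z$, we want to minimize
$$
\mathrm{Regret}(W)\equiv\mathbb E\big[f^*(X)^\top\hat\pi(WX)-V(f^*(X))\big].
$$

The decision loss $\ell(t,y)=y^\top\hat\pi(t)$ has no useful gradient. Gupta and Huang [1] replace it by finite differences of $V$, such as
$$
\hat\ell_h(t,y)\equiv\frac{V(t)-V(t-hy)}{h}.
$$
Under a density condition, the bias of this PG loss is $O(h)$. Its empirical minimizer is then asymptotically best-in-class even when $f^*$ is not linear. Computing that minimizer is NP-hard, however. Gupta and Huang report that gradient descent performs well in experiments, and they close by asking how $h$ trades bias against computation.

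We study the kind of misspecification in their leading experiment. The function $f^*$ may be arbitrarily irregular, but some linear model induces the same decisions. The noise $Y-f^*(X)$ is independent of $X$. Their experiment shows least squares and the usual convex surrogates failing in this setting. Nonparametric regression succeeds eventually, but its sample size grows exponentially with $p$.

We show that polynomial dependence on the dimension is possible, and that it requires statistics that are *nonlinear* in $Y$. Only the mean cost matters for the decision, but higher moments are needed to find the decision rule efficiently. The decision loss is linear in $y$, so a surrogate that approximates it too well discards those moments. In a PG loss, the $k$-th moment enters through a bias term of order $h^{k-1}$.

For $\mathcal Z=\{0,1\}$ and $n$ a sufficiently large fixed power of $p$, the resulting rates are as follows.

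| Method | Worst-case regret |
|---|---|
| Exact empirical risk minimization | $O(\sqrt{p/n})$ |
| Best statistical query method | $\Theta(1/\log^2 n)$ |
| Best PG method with step $h\le 1/\log n$ | $\Theta(\min\{1,\log(1/h)/\log n\}^2)$ |
| Best PG method with step $h=n^{-1/2}$ | $\Theta(1)$ |

The first row is the classical VC bound. The other rows are proved in Section 4.

Neither of our structural assumptions can simply be dropped. With no assumption on how well a linear model decides, the problem contains agnostic learning of halfspaces, which is believed to be intractable [2]. With arbitrary context-dependent noise, every efficient statistical query method has constant regret (Theorem 4.1). Our results concern tractability: the constants are large, and we report no experiments.

### 1.1 Contributions

- **An algorithm for every polyhedral region.** Stochastic gradient descent (SGD) on a new surrogate learns an optimal linear model (Theorem 3.1). It needs only a black-box solver and a sample of the noise. We assume no regularity of $f^*$ and no density for $X$. To our knowledge, this is the first such guarantee for noisy, misspecified costs that is polynomial in the dimension and the inverse margin.
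- **The optimal efficient rate.** For binary decisions, and more generally for zonotopes, a second surrogate attains regret $O(1/\log^2 n)$ (Theorem 3.3). We prove a matching lower bound (Theorem 4.1). For binary decisions with unknown noise we obtain $O(1/\log n)$ (Theorem 3.4).
- **The tradeoff in $h$.** We determine, up to constants, the regret attainable from PG losses with a given small step (Theorems 4.1 and 4.2). It can vanish if and only if $h=n^{-o(1)}$.

### 1.2 Related Work

Regret guarantees for SPO+ [3, 4], least squares [5] and more recent surrogates [6] rest on a hypothesis class rich enough to contain the population minimizer of the training loss. When optimal decisions are observed without noise, perceptron and inverse optimization methods need only a linear model that decides correctly [7, 8, 9]. We extend this to noisy costs. Bennouna et al. [10] give a surrogate for misspecified problems whose stationary points are global minima. The zero predictor is always among those minima and must be excluded separately, so this property alone does not give a polynomial regret guarantee.

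For binary decisions with unrestricted noise, our problem contains learning halfspaces with Massart noise. Efficient distribution-free algorithms reach the noise bound [11, 12], but optimal error is hard for statistical queries [13, 14]. With three classes, even random label noise is hard [15]. Optimal error is attainable in quasi-polynomial time for Gaussian contexts [16]. Independent additive noise has been studied for generalized linear models [17], where $f^*$ is parametric.

We borrow several ideas.

- Correcting a loss by unbiased estimation is classical [18, 19]. So are logarithmic rates in deconvolution [20], although there the obstacle is statistical and here it is computational.
- The inverse-margin weighting in Section 2.2 is due to Chandrasekaran et al. [21]; see also [22]. One-sided Chebyshev approximation appears in reliable learning [23].
- The gap between linear and nonlinear statistics of the label is known from evolvability [24, 12] and single-index models [25].
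- Our lower bound follows the plan of [13, 14], which combines moment matching with a polynomial feature map. It also uses the orthogonality argument of [26] and the designs of [27]. The new step is to match moments in the context and the cost simultaneously.

### 1.3 Notation and Preliminaries

We use $\|\cdot\|$ for the Euclidean and Frobenius norms. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and $c,C>0$ are universal. The region $\mathcal Z$ is a finite set or a polytope, and $\hat\pi$ returns a vertex of its convex hull. The following assumptions hold unless we say otherwise.

**Assumption 1.1 (Boundedness).** $\max_{z\in\mathcal Z}\|z\|\le B$, $\ \mathbb E\|X\|^2\le1$, and $\|Y\|\le 1$ almost surely.

**Assumption 1.2 (Independent Noise).** The noise $\xi\equiv Y-f^*(X)$ is independent of $X$.

**Assumption 1.3 (Decision Realizability).** There is a matrix $W^*$ with $\|W^*\|\le1$ such that, almost surely, $\hat\pi(f^*(X))$ is the unique minimizer of $(W^*X)^\top z$ over $\mathcal Z$.

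We measure the margin of $W^*$ by the bias of its noise-free PG loss:
$$
\mathrm{Bias}(\gamma)\equiv\mathbb E\big[\hat\ell_\gamma(W^*X,f^*(X))-V(f^*(X))\big].
$$
The integrand is nonnegative. It is zero when no perturbation of $W^*X$ of norm at most $\gamma$ changes the decision. By Danskin's theorem and bounded convergence, $\mathrm{Bias}(\gamma)\to0$ as $\gamma\to0$. If $W^*X$ alone satisfies the density condition of [1] with constant $L$, then Jensen's inequality and [1, Lemma 3.2] give $\mathrm{Bias}(\gamma)\le(e-1)BL\gamma$ for $\gamma<1/L$.

## 2 Two Noise-Corrected Surrogate Losses

Let $M(\theta)\equiv\mathbb E\,e^{\theta^\top\xi}$. Since $\xi$ has mean zero, $M\ge1$. By Assumption 1.2,
$$
\mathbb E\big[e^{\theta^\top Y}/M(\theta)\mid X\big]=e^{\theta^\top f^*(X)}.\tag{1}
$$
One noisy cost thus gives an unbiased estimate of any linear combination of exponentials of $f^*(X)$. Both surrogates are built from (1). For either one, $g(W)$ denotes the expected gradient of the loss with respect to $W$.

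### 2.1 The Voting Loss

Suppose we could draw $r$ independent costs from $\mathcal N(f^*(X),\sigma^2I)$ and solve each. A decision returned by three quarters of the solves would almost always be optimal. We simulate these draws with a signed importance weight.

Fix $\sigma\in(0,1]$ and an integer $r\ge1$. Let $\kappa=r/\sigma^2$ and $D=\lceil22\kappa\rceil$. Let $\sum_{i=0}^Dc_iv^i$ be the degree-$D$ Taylor polynomial of $v^{-\kappa}$ at $v=1$. Draw independent standard Gaussian vectors $G,G',G_1,\dots,G_r$, let $\bar G=\frac1r\sum_lG_l$, and set
$$
\theta_i=\sqrt\kappa\,G+\sqrt i\,G',\qquad
\omega=\sum_{i=0}^Dc_i\frac{e^{\theta_i^\top Y}}{M(\theta_i)},\qquad
C_l=\frac{G}{\sqrt\kappa}+\sigma(G_l-\bar G).
$$

**Lemma 2.1 (Replacing the Noise).** We have $\mathbb E[\omega^2\mid X,Y]\le e^{96\kappa}$. Moreover, there is $\alpha(X)\in[\frac12,\frac32]$ such that, for every bounded $\phi$,
$$
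\mathbb E[\omega\,\phi(C_1,\dots,C_r)\mid X]=\alpha(X)\,\mathbb E\big[\phi(f^*(X)+\sigma G_1,\dots,f^*(X)+\sigma G_r)\mid X\big].
$$

If at least $3r/4$ of the decisions $\hat\pi(C_l)$ equal a common point $\zeta$, the *voting loss* is $\omega\,(t^\top\zeta-V(t))$. Otherwise it is zero. We take its gradient in $t$ to be $\omega\,(\zeta-\hat\pi(t))$ or zero, respectively.

Call a cost $y$ *$\sigma$-stable* if $\mathbb P(\hat\pi(y+\sigma G)=\hat\pi(y))\ge7/8$. Let $\mathrm{Unst}(\sigma)$ be the probability that $f^*(X)$ is not $\sigma$-stable. This is a Gaussian version of the distance to degeneracy of [28]. Suppose $y$ is at distance $\tau$ from a tie and its optimal vertex has $N$ neighbors. A union bound then shows that $y$ is $\sigma$-stable for $\sigma\le\tau/\sqrt{2\log(8N)}$.

**Lemma 2.2 (Voting Gradients Bound Regret).** For all $W$ and $\gamma>0$,
$$
\mathrm{Regret}(W)\le\mathrm{Bias}(\gamma)+2B\,\mathrm{Unst}(\sigma)+\frac{4\langle g(W),W-W^*\rangle+24Be^{-r/8}}{\gamma}.
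$$

### 2.2 The Chebyshev Loss

For zonotopes we can dispense with stability. Let $\mathcal Z=\sum_i[0,a_i]$ with nonzero generators $a_i$, and set
$$
\hat\pi(t)=\sum_ia_i\mathbb 1\{a_i^\top t<0\},\qquad B_{\mathcal Z}=\sum_i\|a_i\|.
$$
This covers binary decisions, subset selection and, after a translation, rankings.

Call $q:[-1,1]\to\mathbb R$ an *$\varepsilon$-test* if
$$
q(v)\le v\ \text{ for }v<0,\qquad q(0)=0,\qquad 0\le q(v)\le\varepsilon\ \text{ for }v>0.
$$
Such a function counts a wrong decision in full but gives little credit for a right one. Correct decisions therefore cannot mask incorrect ones.

**Lemma 2.3 (Chebyshev Tests).** Let $T_k$ be the Chebyshev polynomial of degree $k\ge1$, and let $\lambda\in(0,1]$. Then
$$
q(v)=\frac1{2k^2}\Big[1-T_k\Big(1-\tfrac2\lambda\big(1-e^{-\lambda v}\big)\Big)\Big]
$$
is a $k^{-2}$-test. It can be written as $\sum_{j=0}^kq_je^{-j\lambda v}$ with $\sum_j|q_j|\le(12/\lambda)^k$.

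For a unit vector $a$, let
$$
\psi_a(y)=\sum_{j=0}^kq_j\frac{e^{-j\lambda a^\top y}}{M(-j\lambda a)}.
$$
By (1), $\mathbb E[\psi_a(Y)\mid X]=q(a^\top f^*(X))$. Also $|\psi_a(Y)|\le(33/\lambda)^k$.

Let $a_i(t)=a_i/\|a_i\|$ if $a_i^\top t\ge0$, and $a_i(t)=-a_i/\|a_i\|$ otherwise. With $\varepsilon=k^{-2}$ and a parameter $\gamma>0$, the *Chebyshev loss* and its gradient in $t$ are
$$
-\sum_i\|a_i\|\,\psi_{a_i(t)}(y)\log\Big(1+\frac{a_i(t)^\top t}{\varepsilon\gamma}\Big),
\qquad
-\sum_i\|a_i\|\,\frac{\psi_{a_i(t)}(y)\,a_i(t)}{a_i(t)^\top t+\varepsilon\gamma}.\tag{2}
$$
The loss is Lipschitz in $t$. We use the same gradient formula at its kinks.

**Lemma 2.4 (Test Gradients Bound Regret).** Let $q$ be any $\varepsilon$-test, and suppose $\mathbb E[\psi_a(Y)\mid X]=q(a^\top f^*(X))$. For the loss (2) and all $W$,
$$
\mathrm{Regret}(W)\le\mathrm{Bias}(\gamma)+\varepsilon B_{\mathcal Z}+\langle g(W),W-W^*\rangle.
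$$

The loss is nonconvex, but every point with $g(W)=0$ is nearly optimal.

## 3 Performance Guarantees

**Key Intuition.** Lemmas 2.2 and 2.4 bound regret by the inner product $\langle g(W),W-W^*\rangle$. Gradient descent makes this quantity small on average, with no need for convexity [29].

Specifically, let $g_i$ be the gradient computed at $W_i$ from the $i$-th sample, and suppose $\mathbb E\|g_i\|^2\le\Gamma^2$. Start at $W_1=0$, and let $W_{i+1}$ be the projection of $W_i-\eta g_i$ onto the unit ball, where $\eta=1/(\Gamma\sqrt n)$. Then
$$
\|W_{i+1}-W^*\|^2\le\|W_i-W^*\|^2-2\eta\langle g_i,W_i-W^*\rangle+\eta^2\|g_i\|^2.
$$
Summing over $i$ gives
$$
\frac1n\sum_{i=1}^n\mathbb E\langle g_i,W_i-W^*\rangle\le\frac{\Gamma}{\sqrt n}.\tag{3}
$$
Below, SGD means this procedure, and its output $\hat W$ is a uniformly random iterate.

### 3.1 General Feasible Regions

**Theorem 3.1 (Regret for Polyhedral $\mathcal Z$).** Let $\sigma\in(0,1]$, and suppose $r=\lfloor\sigma^2(\log n)/600\rfloor\ge1$. SGD on the voting loss makes $r+1$ solver calls per sample. For every $\gamma>0$, it satisfies
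$$
\mathbb E\,\mathrm{Regret}(\hat W)\le\mathrm{Bias}(\gamma)+2B\,\mathrm{Unst}(\sigma)+\frac{60B}{\gamma}\,n^{-\sigma^2/4800}.
$$
The same bound holds if $1/M$ is replaced by $\min\{1,1/\hat M\}$, where $\hat M$ is the empirical moment generating function of an independent sample of $n$ noise vectors.

**Corollary 3.2 (Consistency and Sample Size).**

1. If the minimizer for the cost $f^*(X)$ is almost surely unique, then the choice $\sigma=(\log n)^{-1/4}$ gives $\mathbb E\,\mathrm{Regret}(\hat W)\to0$.
2. Let $\gamma,\epsilon\in(0,1]$. If $\mathrm{Bias}(\gamma)\le B\epsilon$ and $\mathrm{Unst}(\sigma)\le\epsilon$, then $(2/(\gamma\epsilon))^{O(1/\sigma^2)}$ samples give expected regret at most $4B\epsilon$.

The sample size has no explicit dependence on $p$, $d$ or the number of vertices. For large combinatorial problems, however, the available $\sigma$ will often be small.

The theorem also tolerates small violations of Assumption 1.3. For any $W^*$ in the unit ball, the proof gives the same bound with the additional term
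$$
\frac6\gamma\,\mathbb E\big[(W^*X)^\top\hat\pi(f^*(X))-V(W^*X)\big].
$$

### 3.2 Zonotopes and Binary Decisions

**Theorem 3.3 (Regret for Zonotopes).** Let $\lambda=1$ and $\gamma=n^{-1/4}$, and suppose $k=\lfloor(\log n)/20\rfloor\ge1$. SGD on the Chebyshev loss satisfies
$$
\mathbb E\,\mathrm{Regret}(\hat W)\le\mathrm{Bias}(n^{-1/4})+\frac{C\,B_{\mathcal Z}}{\log^2n}.
$$

A cruder test depends on only two values of $M$, which can be chosen by validation.

**Theorem 3.4 (Unknown Noise).** Let $\mathcal Z=\{0,1\}$. There is an algorithm that uses $2n$ samples, $O(n^2p)$ arithmetic operations and no information about the noise distribution, and whose output satisfies
$$
\mathbb E\,\mathrm{Regret}(\hat W)\le\mathrm{Bias}(n^{-1/4})+\frac{C}{\log n}.
$$

## 4 The Tradeoff Between Bias and Computation

In this section $\mathcal Z=\{0,1\}$. Let $\mathcal P_p$ be the set of instances that satisfy Assumptions 1.1–1.3 with $\|X\|\le1$ and $|W^*X|\ge1/p$ almost surely. On these instances, $\mathrm{Bias}(1/p)=0$.

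We use the statistical query model [30]. A *learner with budget $n$* chooses up to $n$ functions $\phi(x,y)\in[-1,1]$ adaptively. For each, it receives $\mathbb E\,\phi(X,Y)$ with an adversarial error of at most $1/n$. This tolerance is finer than the $n^{-1/2}$ sampling error of $n$ observations. The learner knows the noise distribution, may compute without limit, and may output any policy.

The step of a PG loss is meaningful only relative to the scale of the predictions, because $\hat\ell_h(t,y)=\hat\ell_1(t/h,y)$. Gupta and Huang fix this scale by requiring the predictions to have an $L$-Lipschitz log-density given $Y$. We enforce their condition with $L=1$ by adding an independent standard logistic variable $J$ to every prediction.

A *PG learner with step $h$* is a learner whose queries have one of the forms
$$
\phi(x),\qquad\phi(x)\,y,\qquad\phi(x)\,\mathbb E_J\hat\ell_\lambda(t(x)+J,y),\qquad\phi(x)\,\mathbb E_J\partial_t\hat\ell_\lambda(t(x)+J,y).
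$$
Here $t(\cdot)$ is arbitrary, $|\phi|\le1$, and $0<|\lambda|\le h$. Negative $\lambda$ gives forward differences, and averaging the two signs gives central differences.

This model covers batch gradient methods on PG losses with any architecture, restarts and schedule of steps below $h$. It also allows least squares and validation on the decision loss. It does not cover inspecting individual samples, or a warm start from another nonlinear loss such as SPO+.

**Theorem 4.1 (Lower Bounds).** Let $p\ge C$ and $p\le n\le p^{c\log p/\log\log p}$.

1. Every learner with budget $n$ has expected regret $\gtrsim1/\log^2n$ on some instance in $\mathcal P_p$.
2. Every PG learner with budget $n$ and step $h\le1$ has expected regret
$$
\gtrsim\min\Big\{1,\frac{\log(12/h)}{\log n}\Big\}^2
$$
on some instance in $\mathcal P_p$ with $\xi=0$.
3. If Assumption 1.2 is removed from the definition of $\mathcal P_p$, and the learner is not told the noise distribution, then every learner with budget $n$ has worst-case expected regret $\gtrsim1$.

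Part 3 is essentially the known hardness of Massart noise [13, 14]. We include it because it follows from the same proof.

**Theorem 4.2 (Matching Upper Bounds).** Let $p\ge C$ and $n\ge p^{16}$.

1. Some learner with budget $n$ has expected regret $\lesssim1/\log^2n$ on all of $\mathcal P_p$.
2. For every $h\le1/\log n$, some PG learner with budget $n$ and step $h$ has expected regret $\lesssim\min\{1,\log(1/h)/\log n\}^2$ on all of $\mathcal P_p$.

Both learners run in time polynomial in $n$.

Both theorems come from one principle: access to the first $k$ moments of the cost allows regret of order $1/k^2$, and no less. A PG loss reveals the $k$-th moment only when $h^{k-1}$ exceeds the tolerance, so $k\approx\log n/\log(1/h)$.

The choice $h=n^{-1/2}$ in [1] makes the bias statistically negligible. In doing so, it hides all but a constant number of moments.

## 5 Conclusion

When a linear model can make optimal decisions and the noise is independent of the context, noise-corrected surrogates let SGD learn an optimal policy however misspecified the model is. For binary decisions we found the optimal rate among efficient statistical query methods, and the exact price of shrinking the PG step. Approximating the decision loss too closely makes efficient learning impossible in this model.

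Two questions remain. The first is whether the rate $1/\log^2n$, or Theorem 3.1, can be attained efficiently with no information about the noise. The second is whether the exponent $1/\sigma^2$ in Corollary 3.2 is optimal.

## Appendix A: Omitted Proofs

We abbreviate $f=f^*(X)$, $t=WX$ and $u=W^*X$. Note that $\|f\|\le1$ and $\mathbb E\|u\|\le1$.

### A.1 Proof of Lemma 2.1

Let $v=e^{\|f\|^2/2}$, so that $0\le v-1\le2/3$. Define $\alpha(X)=v^\kappa\sum_ic_iv^i$. The Taylor coefficients of $v^{-\kappa}$ satisfy $\sum_j|\binom{-\kappa}{j}|(3/4)^j=4^\kappa$. Since $\kappa\ge1$ and $22\kappa\le D\le23\kappa$,
$$
|\alpha(X)-1|\le e^{\kappa/2}4^\kappa(8/9)^D\le\tfrac12
$$
and
$$
\sum_i|c_i|\le\sum_{j\le D}\Big|\binom{-\kappa}{j}\Big|2^j\le4^\kappa(8/3)^D\le e^{24\kappa}.
$$
Also $M\ge1$ and $\mathbb E[e^{2\theta_i^\top Y}\mid X,Y]\le e^{2(\kappa+D)}\le e^{48\kappa}$. Minkowski's inequality gives the second moment bound.

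Now apply (1) and average over $G'$:
$$
\mathbb E[\omega\mid X,G,G_1,\dots,G_r]=e^{\sqrt\kappa G^\top f}\sum_ic_iv^i=\alpha(X)\,e^{\sqrt\kappa G^\top f-\kappa\|f\|^2/2}.
$$
The last exponential is the likelihood ratio that shifts $G$ by $\sqrt\kappa f$, and hence shifts each $C_l$ by $f$. Finally, $G/\sqrt\kappa$ has the law of $\sigma\bar G$, and $\bar G$ is independent of $(G_l-\bar G)_l$. So before the shift, $(C_l)_l$ has the law of $(\sigma G_l)_l$. ∎

### A.2 Proof of Lemma 2.2

Condition on $X$ and let $z^*=\hat\pi(f)$. For a vertex $z$, define
$$
p_z=\mathbb P(\hat\pi(f+\sigma G)=z),\qquad A_z=\mathbb P\big(\mathrm{Bin}(r,p_z)\ge3r/4\big).
$$

*Wrong decisions rarely win the vote.* If $z\ne z^*$, then $\hat\pi(f+\sigma G)=z$ forces $G^\top(z-z^*)\le0$. Hence $p_z\le\frac12$. For an integer $j>r/2$,
$$
p_z^j(1-p_z)^{r-j}=\big(p_z(1-p_z)\big)^{r-j}p_z^{2j-r}\le2p_z2^{-r}.
$$
By Hoeffding's inequality, $A_z\le2p_z\,\mathbb P(\mathrm{Bin}(r,\frac12)\ge3r/4)\le2p_ze^{-r/8}$. Therefore $\sum_{z\ne z^*}A_z\le2e^{-r/8}$.

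*The right decision often wins.* If $f$ is $\sigma$-stable, the expected number of votes against $z^*$ is at most $r/8$. Markov's inequality gives $A_{z^*}\ge\frac12$.

Let $\Delta=u^\top\hat\pi(t)-V(u)\ge0$. By Lemma 2.1 and the inequality $t^\top(z-\hat\pi(t))\ge0$,
$$
\begin{aligned}
\langle g(W),W-W^*\rangle&=\mathbb E\Big[\alpha(X)\sum_zA_z(t-u)^\top(z-\hat\pi(t))\Big]\\
&\ge\mathbb E\Big[\alpha(X)\sum_zA_z\big(\Delta-(u^\top z-V(u))\big)\Big]\\
&\ge\tfrac14\mathbb E\big[\Delta\,\mathbb 1\{f\text{ is }\sigma\text{-stable}\}\big]-\tfrac32\mathbb E[u^\top z^*-V(u)]-6Be^{-r/8}.
\end{aligned}\tag{4}
$$
The last step uses $0\le u^\top z-V(u)\le2B\|u\|$. Under Assumption 1.3, the middle term is zero.

Rearranging $V(u-\gamma f)\le(u-\gamma f)^\top\hat\pi(t)$ gives
$$
f^\top\hat\pi(t)-V(f)\le\big[\hat\ell_\gamma(u,f)-V(f)\big]+\Delta/\gamma.
$$
The bracket is nonnegative, as the case $t=u$ shows. Use this bound when $f$ is $\sigma$-stable and the bound $2B$ otherwise. Taking expectations and applying (4) proves the lemma. ∎

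### A.3 Proof of Lemma 2.3

Let $w=(1-e^{-\lambda v})/\lambda$. Then $w\le v$, and $w$ has the sign of $v$.

For $v\in[0,1]$ we have $1-2w\in[-1,1]$, so $0\le q(v)\le k^{-2}$. Since $T_k(1)=1$, we also have $q(0)=0$. For $v<0$, we use that $T_k$ is convex on $[1,\infty)$ with $T_k'(1)=k^2$. This gives $T_k(1-2w)\ge1-2k^2w$, so $q(v)\le w\le v$.

By the three-term recurrence, the coefficients of $T_k$ have absolute sum at most $3^k$. As a polynomial in $e^{-\lambda v}$, the argument $1-2w$ has coefficients of absolute sum at most $4/\lambda$. Hence
$$
\sum_j|q_j|\le\frac{1+(12/\lambda)^k}{2k^2}\le(12/\lambda)^k.\qquad∎
$$

### A.4 Proof of Lemma 2.4

Fix $X$ and a generator $a_i$. Write
$$
v=a_i(t)^\top f,\qquad w=a_i(t)^\top u,\qquad\tau=a_i(t)^\top t\ge0.
$$
Assumption 1.3 gives $vw\ge0$. Since $V(t)=\sum_i\min\{0,a_i^\top t\}$, the regret, the bias and the inner product all split over the generators. The contributions of $a_i$, divided by $\|a_i\|$, are respectively
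$$
\max\{0,-v\},\qquad\big(|v|-|w|/\gamma\big)_+,\qquad I=q(v)\,\frac{w-\tau}{\tau+\varepsilon\gamma}.
$$
There are three cases.

- If $v>0$, then $w\ge0$ and $0\le q(v)\le\varepsilon$, so $I\ge-\varepsilon$.
- If $-\varepsilon<v\le0$, then $I\ge0\ge|v|-\varepsilon$.
- If $v\le-\varepsilon$, then
$$
I\ge|v|\min\Big\{1,\frac{|w|}{\varepsilon\gamma}\Big\}\ge\min\{|v|,|w|/\gamma\}=|v|-(|v|-|w|/\gamma)_+.
$$

In every case, $\max\{0,-v\}\le(|v|-|w|/\gamma)_++\varepsilon+I$. Multiply by $\|a_i\|$, sum over $i$, and take expectations. ∎

### A.5 Proofs for Section 3

The iterate $W_i$ is independent of the $i$-th sample. So when the gradients are unbiased, (3) says that $\mathbb E\langle g(\hat W),\hat W-W^*\rangle\le\Gamma/\sqrt n$.

*Proof of Theorem 3.1.* By Lemma 2.1 we may take $\Gamma=2Be^{48\kappa}$. Since $\kappa\le(\log n)/600$, we have $e^{144\kappa}\le n^{1/4}$. Thus
$$
4\Gamma/\sqrt n\le8Bn^{-1/4},\qquad 24Be^{-r/8}\le28Bn^{-\sigma^2/4800}.
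$$
Lemma 2.2 gives the first claim.

For the second claim, let $\hat\omega$ be the weight computed from $\hat M$. It obeys the same second moment bound as $\omega$, so (3) holds for the gradients actually used. Since $M\ge1$, we have $|\min\{1,1/\hat M\}-1/M|\le|\hat M-M|$. Since $\|\xi\|\le2$,
$$
\mathbb E\big(\hat M(\theta_i)-M(\theta_i)\big)^2\le\frac{\mathbb E\,M(2\theta_i)}n\le\frac{e^{8(\kappa+D)}}n\le\frac{e^{192\kappa}}n.
$$
Cauchy–Schwarz and the bounds in A.1 give
$$
\mathbb E\big[|\hat\omega-\omega|\mid X,Y\big]\le e^{144\kappa}/\sqrt n\le n^{-1/4}.
$$
Replacing $\hat\omega$ by $\omega$ changes each inner product in (3) by at most $4B\|X\||\hat\omega-\omega|$. This adds at most $16Bn^{-1/4}/\gamma$ to the regret bound, and $8+28+16\le60$. ∎

*Proof of Corollary 3.2.* A cost with a unique minimizer lies in the interior of a normal cone, so it is $\sigma$-stable for all small $\sigma$. Hence $\mathrm{Unst}(\sigma)\to0$. For part 1, let $n\to\infty$ and then $\gamma\to0$. For part 2, take $n\ge(60/(\gamma\epsilon))^{4800/\sigma^2}$. ∎

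*Proof of Theorem 3.3.* By (2) we may take $\Gamma=B_{\mathcal Z}k^233^k/\gamma$. Since $33^k\le n^{0.18}$, we have
$$
\Gamma/\sqrt n\le B_{\mathcal Z}k^2n^{-0.07}\lesssim B_{\mathcal Z}/\log^2n.
$$
Now apply Lemma 2.4 with $\varepsilon=k^{-2}$. ∎

*Proof of Theorem 3.4.* Let $K=(\log n)/8$ and $\gamma=n^{-1/4}$. The function $q(v)=(1-e^{-Kv})/K$ is a $(1/K)$-test. Its unbiased estimates are
$$
\psi_{\pm1}(y)=\frac{1-\mu_\pm e^{\mp Ky}}{K},\qquad\mu_\pm=1/M(\mp K)\in(0,1].
$$
Run SGD on (2) for each pair $(\mu_+,\mu_-)$ in a grid of $[0,1]^2$ with spacing $n^{-1/2}$. There are $O(n)$ runs, all using the first $n$ samples. In each, we may take $\Gamma=2e^K/\gamma=2n^{3/8}$.

In the run nearest the true pair, each gradient differs from the unbiased one by at most $n^{-1/2}e^K\|X\|/\gamma=n^{-1/8}\|X\|$. By (3) and Lemma 2.4, this run has expected regret at most $\mathrm{Bias}(\gamma)+1/K+4n^{-1/8}$.

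Select the output with the smallest decision loss on the other $n$ samples. By Hoeffding's maximal inequality, this adds $O(\sqrt{(\log n)/n})$ in expectation. ∎

### A.6 Proof of Theorem 4.1

We construct two moment-matching measures, one for the context and one for the cost.

Let $m\ge64$ be a power of two and $K=m/16-1$, which is odd. Let $U(s)=2^{-m}\binom m{m/2+s}$ be the centered binomial law. Let $A$ be the set of even integers in $[-\sqrt m,\sqrt m]$, and let $\mu$ put mass $e^{-10}/\sqrt m$ on each point of $A$. Then $\mu(A)\gtrsim1$.

**Lemma A.1 (Matching in the Context).** We have $\mu\le U$. There is a signed measure $\rho$ on the odd integers with $|\rho|\le U$ such that $\int P\,d\rho=\int P\,d\mu$ for all polynomials $P$ of degree at most $K$.

*Proof.* For odd $j$ with $|j|\le K$, let $l_j=\prod_{i\ne j}i/(i-j)$, where $i$ ranges over the odd integers in $[-K,K]$. Set $l_j=0$ otherwise. Lagrange interpolation gives $P(a)=\sum_jl_jP(a+j)$ whenever $\deg P\le K$. So
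$$
\rho(s)=\frac{e^{-10}}{\sqrt m}\sum_{a\in A}l_{s-a}
$$
has the required moments. It remains to bound it.

The weights satisfy $l_j=l_{-j}$, and $l_j$ has sign $(-1)^{(|j|-1)/2}$. For odd $j\in[1,K]$, the magnitude $|l_j|$ is proportional to $\binom K{(K+j)/2}/j$, which decreases in $j$. Since the weights sum to one,
$$
\tfrac12\ge l_1-|l_3|\ge\tfrac23l_1,
$$
so $l_1\le\frac34$. Let $N=(K+1)/2=m/32$. Using $\frac{1-x}{1+x}\le e^{-2x}$,
$$
|l_j|\le l_1\prod_{i=1}^{(j-1)/2}\frac{N-i}{N+i}\le\tfrac34e^{-8(j^2-1)/m}\le e^{-8j^2/m}.
$$

Fix an odd $s$ and let $j=\operatorname{dist}(s,A)$. Split the sum defining $\rho(s)$ into the terms with $a<s$ and those with $a>s$. Each part is alternating with decreasing magnitudes, so
$$
|\rho(s)|\le\frac{2e^{-10}}{\sqrt m}\,e^{-8j^2/m}.
$$
If $\rho(s)\ne0$, then $j\le K$, and so $|s|\le\sqrt m+j\le m/4$. For $|s|\le m/4$,
$$
U(s)=U(0)\prod_{i=1}^{|s|}\Big(1-\frac{|s|}{m/2+i}\Big)\ge\frac{e^{-4s^2/m}}{\sqrt{2m}}.
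$$
Since $4s^2/m\le8+8j^2/m$, we get $|\rho(s)|/U(s)\le2\sqrt2e^{-2}<1$. The same lower bound on $U$ gives $\mu\le U$. ∎

**Lemma A.2 (Matching in the Cost).** Let $k\ge1$ and $\delta=1/(128k^2)$. There is a finitely supported signed measure $\nu$ on $[\delta,\frac1{12}]$ with total variation $\|\nu\|\le2$ such that $\int P\,d\nu=P(-\delta)$ for all polynomials $P$ of degree at most $k$.

*Proof.* Interpolate at the $k+1$ Chebyshev extrema of $[\delta,\delta+\frac1{16}]$ and evaluate at $-\delta$. The resulting weights alternate in sign, as do the values of the rescaled $T_k$ at the nodes. Their absolute sum is therefore
$$
T_k(1+64\delta)\le\cosh(k\sqrt{128\delta})=\cosh1<2.\qquad∎
$$

**The instances.** Let $m$ be the largest power of two with $(2m^2)^{2\sqrt m+2}\le p$. Index the coordinates of $b\in\{\pm1\}^{m^2}$ by $\mathbb F_m^2$. Let $\mathcal S$ be the family of graphs of polynomials of degree at most $K$ over $\mathbb F_m$. Each member has $m$ elements, and two members share at most $K$ elements. Moreover,
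$$
\log|\mathcal S|=\frac m{16}\log m\gtrsim\frac{\log^2p}{\log\log p}.\tag{5}
$$

Fix $k$ with $1\le k\lesssim\log n$, to be chosen at the end. Let $\bar\nu=|\nu|/\|\nu\|$, and let $U_{\rm odd}$ equal $2U$ on odd integers and zero elsewhere. Define a measure on pairs $(s,F)$ by
$$
Q=\mu\otimes\mathbf 1_{-\delta}+U_{\rm odd}\otimes\bar\nu-\rho\otimes\nu,
$$
where $\mathbf 1_{-\delta}$ is the point mass at $-\delta$. It is nonnegative because $|\rho|\le U$ and $\|\nu\|\le2$. Its total mass is one. Under $Q$, either $s\in A$ and $F=-\delta$, or $s$ is odd and $F\ge\delta$.

A random instance is drawn as follows.

1. Choose $S$ uniformly from $\mathcal S$, and let $s(b)=\frac12\sum_{i\in S}b_i$.
2. Give $s(b)$ its law under $Q$, and let $b$ be uniform given $s(b)$. Each $b$ then has probability at most $3\cdot2^{-m^2}$.
3. Let $X=x(b)$ list all multilinear monomials of degree at most $2|A|$ in $b$. There are at most $(m^2+1)^{2|A|}\le p$ of them. Scale the vector to unit norm and pad it with zeros to length $p$.
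4. Independently for each $b$ in the support, draw $f^*(x(b))$ from the law of $F$ given $s=s(b)$, and fix this value.

The polynomial $\prod_{a\in A}(2(s(b)-a)^2-1)$ is at most $-1$ when $s(b)\in A$ and at least $1$ otherwise. It is bounded in absolute value by $(2m^2)^{|A|}\le\sqrt p$. By Parseval's identity, its coefficient vector has norm at most $\sqrt p$. Normalizing that vector gives a $W^*$ that satisfies Assumption 1.3 with $|W^*X|\ge1/p$. The optimal expected cost is $-\delta\mu(A)$.

**Low-degree queries reveal almost nothing.** For a query $\phi$, let $\Phi(b,v)$ be the mean of $\phi(x(b),Y)$ when the mean cost is $v$. Call $\phi$ *low-degree* if, for every $b$, the function $\Phi(b,\cdot)$ is within $1/(6n)$ of a polynomial of degree at most $k$ on $[-\frac1{12},\frac1{12}]$.

The *null answer* to $\phi$ is the mean of $\Phi(b,F)$ when $b$ is uniform and $F\sim\bar\nu$ is independent of $b$. It does not depend on the instance. We have
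$$
Q-U\otimes\bar\nu=\mu\otimes(\mathbf 1_{-\delta}-\nu)+(\mu-\rho)\otimes\nu+(U_{\rm odd}-U)\otimes\bar\nu.\tag{6}
$$
Fix a low-degree query. We bound the contribution of each term of (6), and then the effect of step 4.

*First term.* By Lemma A.2, it contributes at most $3/(6n)=1/(2n)$.

*Second term.* It contributes $\mathbb E_b[\chi_S(b)\int\Phi(b,\cdot)\,d\nu]$, where $b$ is uniform and $\chi_S(b)=\frac{\mu-\rho}{U}(s(b))$. The function $\chi_S$ is bounded by one and depends only on the coordinates in $S$.

The conditional mean, given $s(b)$, of a monomial of degree at most $K$ is a polynomial in $s(b)$ of degree at most $K$. By Lemma A.1, the Fourier expansion of $\chi_S$ therefore involves only subsets of $S$ with more than $K$ elements. So the functions $\chi_S$, $S\in\mathcal S$, are pairwise orthogonal. By Bessel's inequality, the mean square of this contribution over $S$ is at most $4/|\mathcal S|$.

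*Third term.* Here $\frac{U_{\rm odd}-U}{U}(s(b))=\pm\prod_{i\in S}b_i$. The same argument bounds the mean square by $1/|\mathcal S|$.

*Fixing $f^*$.* Given $S$, step 4 adds a mean-zero error with variance at most
$$
\sum_b\mathbb P(b)^2\le3\cdot2^{-m^2}\le3/|\mathcal S|.
$$

The last three errors together have mean square at most $13/|\mathcal S|$. So the null answer is within $1/n$ of the true value, except with probability $52n^2/|\mathcal S|$.

**The regret bound.** Suppose all the learner's queries are low-degree. Fix its random seed and run it on the null answers. This determines at most $n$ queries and a policy $z(\cdot)$. Add the query $y\,z(x)$, which is also low-degree.

By (5) and the upper bound on $n$, all $n+1$ null answers are valid with probability at least $\frac12$ over the instance. In that event, the oracle may return them, and the learner outputs $z(\cdot)$. The null value of the cost of $z(\cdot)$ is nonnegative, because $\bar\nu$ is supported on positive numbers. Hence the regret is at least
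$$
\delta\mu(A)-1/n\gtrsim1/k^2.
$$
Averaging over the seed gives a single instance with expected regret $\gtrsim1/k^2$.

It remains to choose $k$ and the noise so that every permitted query is low-degree.

*Part 1.* Let $k=\lceil\log_2(6n)\rceil$. Let $\xi$ be the sum of $k+1$ independent variables, each uniform on a centered interval of length $1/(k+1)$. Then $|Y|\le1$.

Differentiating a convolution with one such uniform gives a difference multiplied by $k+1$. So the $k$-th derivative of $\Phi(b,\cdot)$ is Lipschitz with constant $(2(k+1))^{k+1}$. On $[-\frac1{12},\frac1{12}]$, the Taylor remainder is at most
$$
\frac{((k+1)/6)^{k+1}}{(k+1)!}\le(e/6)^{k+1}\le\frac1{6n}.
$$

*Part 2.* Let $\xi=0$ and $\Lambda(t)=\mathbb P(t+J<0)=1/(1+e^t)$. Then
$$
\begin{aligned}
\mathbb E_J\hat\ell_\lambda(t+J,y)&=y\int_0^1\Lambda(t-\theta\lambda y)\,d\theta,\\
\mathbb E_J\partial_t\hat\ell_\lambda(t+J,y)&=\frac{\Lambda(t)-\Lambda(t-\lambda y)}{\lambda}=y\int_0^1\Lambda'(t-\theta\lambda y)\,d\theta.
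\end{aligned}\tag{7}
$$
On the strip $|\operatorname{Im}t|\le\pi/2$ we have $\operatorname{Re}e^t\ge0$. So $\Lambda(t)$ and $\Lambda'(t)=-\Lambda(t)\Lambda(-t)$ are analytic there and bounded by one.

Both integrals in (7) are therefore analytic in $y$ and bounded by one on the disc $|y|\le1/h$. By Cauchy's estimates, their $j$-th Taylor coefficients are at most $h^j$ in absolute value. On $[-\frac1{12},\frac1{12}]$, every PG query is thus within $(h/12)^k$ of a polynomial of degree $k$. Take
$$
k=\Big\lceil\frac{\log(6n)}{\log(12/h)}\Big\rceil.
$$

*Part 3.* Let $Y\in\{\pm1\}$ have conditional mean $f^*(X)$. Then $\Phi(b,\cdot)$ is affine for every query. Take $k=1$. ∎

### A.7 Proof of Theorem 4.2

Both learners use the Chebyshev loss with $\gamma=1/p$, so that $\mathrm{Bias}(\gamma)=0$. Let $\Gamma=pk^2(33/\lambda)^k$.

By (2), each coordinate of $g(W)$ is a linear combination of $2(k+1)$ expectations
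$$
\mathbb E[\phi(X)e^{\lambda'Y}],\qquad|\phi|\le1,\quad|\lambda'|\le k\lambda.\tag{8}
$$
The coefficients are known, and their absolute sum is at most $2pk^2(12/\lambda)^k$.

*Part 1.* Take $\lambda=1$ and $k=\lfloor(\log n)/40\rfloor$. One rescaled query estimates (8) to within $e^k/n$. Also $33^k\le n^{0.09}$.

*Part 2.* Take $k=\lfloor(\log n)/(64\log(1/h))\rfloor$. If $k=0$ the claim is trivial, since regret is at most one. Otherwise let $\lambda=h/k$. For large $n$, both $33$ and $k$ are at most $\log n\le1/h$. Hence $(33/\lambda)^k\le h^{-3k}\le n^{3/64}$.

We estimate (8) from a PG gradient at the constant prediction $t=\frac12\log n$. Since $|\Lambda(x)-e^{-x}|\le e^{-2x}$, equation (7) gives, for $0<|\lambda'|\le h$,
$$
e^{\lambda'y}=1-\lambda'\sqrt n\;\mathbb E_J\partial_t\hat\ell_{\lambda'}(t+J,y)+O(n^{-1/2}).
$$
So two permitted queries estimate (8) to within $O(n^{-1/2})$.

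*Conclusion.* In both cases $\Gamma\le k^2n^{1/6}$, and $O(pk)$ queries give $g(W)$ with error of norm $O(\Gamma\sqrt{p/n})$. Run $\lceil\sqrt n\rceil$ steps of projected gradient descent with these estimates, and output a random iterate. This uses $O(pk\sqrt n)\le n$ queries.

The estimated gradients have norm at most $2\Gamma$, so (3) applies to them with $2\Gamma$ in place of $\Gamma$. Lemma 2.4 then bounds the expected regret by
$$
\frac1{k^2}+O\big(\Gamma n^{-1/4}+\Gamma\sqrt{p/n}\big)\lesssim\frac1{k^2}.
$$
Substituting the two choices of $k$ completes the proof. ∎
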